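# Identifiable Latent States under Arbitrarily Strong Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric identification of a latent variable usually requires observations that split into conditionally independent blocks, or nearly so. We show that a discrete latent variable needs no such split. It is enough that the observed coordinates interact at most $d$ at a time given the latent state. The interactions may be unknown functions, connect every pair of coordinates, depend on the state, and have any strength. For analytic densities, a $k$-state model is exactly identifiable as soon as every likelihood ratio depends on more than

$$(2k-2)\big[1+(2d-1)(d-1)(2k-1)\big]$$

coordinates. This threshold does not grow with the dimension, and at $d=1$ it is the sharp threshold for conditional independence. The theorem extends to smooth densities and overfitted models. For arbitrary observation spaces, we prove that the only remaining ambiguity is a relabeling controlled by boundedly many coordinates, and we give conditions that remove it. We also prove a dimension-free approximate guarantee.

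## 1 Introduction

Observations often remain dependent after conditioning on the latent variable of interest. Li et al. (2026) call this a *misspecified structure*. In their example, a patient's depth of breath depends on the disease state and affects many regions of a chest X-ray at once. The basic question is whether the distribution of the observations still determines the latent state.

The classical theory assumes conditional independence (Kruskal, 1977; Hall & Zhou, 2003; Hu & Schennach, 2008; Allman et al., 2009). For $k$ latent states, $2k-1$ informative coordinates then suffice, and this number is sharp (Tahmasebi et al., 2018). The splitting theorem of Lovitz & Petrov (2021) gives a more general result of this kind and is the closest antecedent of our work.

Less is known for dependent coordinates. Anandkumar et al. (2012) treat mixtures of graphical models with sparse separators, full-rank views, and one conditionally independent coordinate. Miao et al. (2023) prove local identifiability for special Ising mixtures. Li et al. (2026) treat dependence as a perturbation of the three-block model. Their exact statement requires operators that are bounded below and a perturbation smaller than a spectral gap. All of these approaches stay close to conditional independence or to a special parametric form.

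We instead bound the *order* of the dependence and leave its strength and graph free. Order one is conditional independence. Order two already contains all positive pairwise Markov random fields, including fully connected ones with nonparametric potentials. Theorem 1 proves exact identifiability for smooth densities of any order $d$, with a threshold of $O(d^2k^2)$ coordinates. Theorem 2 removes smoothness, and Theorem 3 allows an inexact fit. None of them uses a partition, a rank or completeness condition, or a spectral gap. We know of no earlier global identifiability theorem for arbitrary interactions of any order $d\ge2$.

## 2 Problem Setting

Let $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ be observed and let $z\in[k]$ be latent.

**Definition 1 (Interaction Order).** A function $q:\mathcal X\to\mathbb R$ has *order at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Its *order* is the least such $d$. A latent variable model is an *order-$d$ model* if its joint density is positive and $x\mapsto\log p(z,x)$ has order at most $d$ for every $z$.

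Fix $d\ge1$. We compare a true order-$d$ model $f_z(x)=p(z,x)$, $z\in[k]$, with an estimated order-$d$ model $g_j(x)=\hat p(j,x)$, $j\in[\hat k]$. They are *observationally equivalent* if

$$\sum_{z=1}^k f_z(x)=\sum_{j=1}^{\hat k}g_j(x)\qquad\text{for all }x\in\mathcal X.\tag{1}$$

For discrete observations, or continuous densities on an open box, this just says that the laws of $x$ agree.

**Definition 2 (Precise Identifiability).** The estimated model *identifies* $z$ if there is a surjection $h:[\hat k]\to[k]$ such that

$$p(z,x)=\sum_{j:\,h(j)=z}\hat p(j,x)\qquad\text{for all }z\text{ and }x.\tag{2}$$

When $\hat k=k$, the two models then coincide up to a permutation of labels. When $\hat k>k$, the true state is a function of the estimated one.

**Remark on misspecified structure.** Some restriction is necessary, since any choice of $p(z\mid x)$ defines a model with the correct marginal. Definition 1 permits strongly dependent noise. For example, let $\epsilon$ have any positive density with log-density of order $d$ given $z$, and obtain $x$ from $\epsilon$ by coordinatewise diffeomorphisms that depend on $z$. This is an order-$d$ model.

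## 3 Identifiability Results

Identifiability of finite mixtures is a question about linear relations among densities (Yakowitz & Spragins, 1968). We show that exponentials of low-order functions satisfy such relations only when they differ through few coordinates.

### 3.1 Precise Identifiability for Smooth Densities

Here each $\mathcal X_v$ is an open interval. For positive $C^\infty$ functions $f,g$, define

$$\delta_x(f,g)=\#\{v:\ \partial_v\log(f/g)\text{ has a nonzero Taylor series at }x\}.$$

For $r\ge2$, put

$$M_d(r)=(r-2)\big[1+(2d-1)(d-1)(r-1)\big].$$

Let $m=M_d(k+\hat k)$ if $\hat k\le k$, and $m=2M_d(k+\hat k)$ if $\hat k>k$.

**Assumption 1.** The set $\mathcal G=\{x:\delta_x(f_z,f_{z'})>m\text{ for all }z\ne z'\}$ is dense in $\mathcal X$ and connected.

**Theorem 1.** *Consider two observationally equivalent order-$d$ models with $C^\infty$ densities. If the true model satisfies Assumption 1, then the estimated model identifies $z$. In particular, $\hat k\ge k$.*

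> **Insight.** The number of states, their probabilities, and all conditional densities are determined by $p(x)$. No separation condition is placed on the estimated model.

**Proof Sketch.** Consider a minimal linear relation among the densities. A Wronskian expresses each ratio $e^q$ of two terms as a quotient of two low-order functions. Counting the zeros of an auxiliary polynomial shows that $q$ then has few nonzero partial derivatives. Hence two true states never occur in the same minimal relation, and (1) splits into one equation per state. The full proof is in Appendix B.2.

> **Assumption intuition.** For analytic true densities, $\delta_x(f_z,f_{z'})$ is the number of coordinates on which $p(x\mid z)/p(x\mid z')$ depends. Assumption 1 then asks only that this number exceed $m$. The differences may be arbitrarily small, and may occur only in the interactions.

### 3.2 Precise Identifiability without Smoothness

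Now the $\mathcal X_v$ are arbitrary sets. A *slice of codimension $n$* is a subset of $\mathcal X$ obtained by fixing the values of $n$ coordinates. An identity $\sum_i c_ie^{q_i}=0$ is *trivial* on a slice if, on that slice, its terms sum to zero within each class of proportional exponentials.

**Proposition 1 (Splitting).** *For all $d\ge0$ and $r\ge1$ there is a number $N_d(r)$, independent of $\mathcal X$ and $K$, with the following property. Suppose $\sum_{i=1}^r c_ie^{q_i}=0$ on $\mathcal X$, with real $c_i$ and real $q_i$ of order at most $d$. Then every point lies in a slice of codimension at most $N_d(r)$ on which this identity is trivial.*

Appendix B.3 gives the proof and an explicit recursion, with $N_2(r)=r^{O(r)}$. Write $N=N_d(k+\hat k)$. A model has *width at most $\Lambda$* if changing one coordinate of $x$ changes each $\log p(z,x)$ by at most $\Lambda$.

**Assumption 2.** For $z\ne z'$, the ratio $f_z/f_{z'}$ is nonconstant on every slice of codimension at most $N$.

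**Theorem 2.** *Consider two observationally equivalent order-$d$ models.*

1. *Under Assumption 2, every $x$ has a surjection $h_x:[\hat k]\to[k]$ such that (2) holds with $h=h_x$ on a slice through $x$ of codimension at most $N$.*
2. *The estimated model identifies $z$ if either of the following holds:*
   - *(a) For all $z\ne z'$, the function $\log(f_z/f_{z'})$ has order exactly $d$ on every slice of codimension at most $2N+1$.*
   - *(b) Both models have width at most $\Lambda$, and $\sup\log(f_z/f_{z'})-\inf\log(f_z/f_{z'})>8(N+1)\Lambda$ for all $z\ne z'$.*

> **Insight.** When $\hat k=k$, part 1 identifies the posterior probabilities at every $x$ as an unordered list. Part 2(a) shows that state-dependent noise can help: differences in the highest-order interactions force the labels to be consistent.

**Proof Sketch.** Proposition 1 gives the local matching. If it changes between two neighboring points, then on a slice some log-likelihood ratio is a difference of two single-coordinate increments, up to a constant. Such a function has order below $d$, and its oscillation is controlled by the width. See Appendix B.4.

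> **Assumption intuition.** Assumption 2 says that observing $N$ coordinates never exhausts the evidence between two states.

### 3.3 Approximate Identifiability

We now drop (1). Put $n=(N+1)\binom k2$ and fix $\Lambda,\gamma>0$.

**Assumption 3.** At the point $x$, for each $z\ne z'$, there are more than $N$ coordinates that can each be changed alone so as to move $\log(f_z/f_{z'})$ by at least $\gamma$.

**Theorem 3.** *There are $C,\alpha>0$, depending only on $d,k,\hat k,\Lambda,\gamma$, with the following property. Let two order-$d$ models have width at most $\Lambda$, and let Assumption 3 hold at $x$. Suppose $|\log\hat p(y)-\log p(y)|\le\varepsilon$ whenever $y$ differs from $x$ in at most $n$ coordinates. Then some map $h_x:[\hat k]\to[k]$ satisfies*

$$\max_z\Big|p(z\mid x)-\sum_{j:\,h_x(j)=z}\hat p(j\mid x)\Big|\le C\varepsilon^\alpha .$$

> **Insight.** The constants do not depend on the dimension, the observation spaces, or the smallest state probability.

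**Proof Sketch.** Assumption 3 is witnessed on a grid of bounded size. On that grid, Proposition 1 and the Łojasiewicz inequality give the bound. See Appendix B.5.

## 4 Examples

**Fully connected pairwise models.** Let

$$p(x\mid z)\propto\exp\Big(\sum_v a_{z,v}(x_v)+\sum_{u<v}b_{z,uv}(x_u,x_v)\Big)$$

with arbitrary analytic $a$ and $b$. By Theorem 1, this model is identifiable among smooth $k$-state pairwise models once every likelihood ratio depends on more than $(2k-2)(6k-2)$ coordinates. For two states, 21 coordinates suffice.

By Theorem 2(a), a mixture of $k$ Ising models is identifiable among such mixtures whenever every two coupling matrices differ on $2N+2$ vertex-disjoint edges. This holds on any graph and at any positive temperature.

**A threshold is necessary.** Let $k\ge2$. On $(0,1)^K$, choose $2k-2$ disjoint blocks of $d$ coordinates, and let $b_\ell(x)$ be the product of the coordinates in block $\ell$. Put

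$$F_i(x)=\binom{2k-1}{i}\prod_{\ell=1}^{2k-2}\big(1+i\,b_\ell(x)\big),\qquad 0\le i\le 2k-1.$$

The product has degree $2k-2$ in $i$, so $\sum_i(-1)^iF_i=0$. After normalization, the even and odd terms are two different, observationally equivalent $k$-state models. Every ratio depends on exactly $d(2k-2)$ coordinates. Thus for $\hat k=k$ the best threshold in Theorem 1 lies between $d(2k-2)$ and $M_d(2k)$. These agree when $d=1$.

**Labels can switch.** Let $L=x_2+\dots+x_K$. On $\{0,1\}^K$,

$$1+e^L=e^{x_1L}+e^{(1-x_1)L}.$$

The left side satisfies Assumption 2 for large $K$, so $h_x$ need not be constant in part 1 of Theorem 2. On $(-1,1)^K$,

$$e^{x_1L}+e^{-x_1L}=e^{|x_1|L}+e^{-|x_1|L},$$

so Theorem 1 fails if the estimated model is merely continuous.

**Continuous latent variables are different.** Let $\eta\sim\mathcal N(0,I_K)$, $\eta_0,\hat z\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,1+\tau^2)$ be independent, with $\tau>0$. The models

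$$x=z\mathbf 1+\eta\qquad\text{and}\qquad x=(\hat z+\tau\eta_0)\mathbf 1+\eta$$

have the same observable law. Both are order-two models, and all likelihood ratios depend on all $K$ coordinates. However,

$$I(z;x)=\tfrac12\log\big(1+K(1+\tau^2)\big)>\tfrac12\log\Big(1+\frac K{1+K\tau^2}\Big)=I(\hat z;x).$$

By data processing, $(h(\hat z),x)$ cannot have the law of $(z,x)$ for any $h$. This holds for every $K$, however small $\tau$ is.

## A Notation

Given a base point $o$, the *support* of $y$ is the set of coordinates where $y$ differs from $o$. Its *weight* is the size of that set. If $a$ and $y$ have disjoint supports, $a+y$ denotes the point that agrees with each on its support and with $o$ elsewhere. We write $\mathcal E_d(r)$ for the set of real linear combinations of at most $r$ functions $e^q$, each $q$ of order at most $d$.

We use three elementary facts.

**(O1)** The order of a product is at most the sum of the orders. Restriction to a product subset does not increase order.

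**(O2)** Let $q$ have order $e\ge1$, and let $a,a'$ assign values to the same set $S$ of coordinates. Then $y\mapsto q(a,y)-q(a',y)$ has order at most $e-1$, because summands not involving $S$ cancel.

**(O3)** If $q$ has order at most $d$, inclusion–exclusion gives

$$q(x)=\sum_{|T|\le d}\ \sum_{R\subseteq T}(-1)^{|T\setminus R|}\,q(x_R,o_{[K]\setminus R}).$$

Hence $q=0$ if it vanishes at all points of weight at most $d$. If $q$ is smooth, its summands can be chosen smooth, and its mixed derivatives in more than $d$ distinct coordinates vanish.

## B Proof of Theorems

### B.1 Previous Results

We rely on two standard results.

**Circuits** (Oxley, 2006, Section 4.1). A *circuit* of a finite indexed family of nonzero vectors is a minimal linearly dependent subfamily. Call two indices equivalent if they are equal or lie in a common circuit. This is an equivalence relation. Every linear relation is a sum of relations supported on circuits, so it holds separately on each equivalence class.

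**Łojasiewicz inequality** (Bochnak et al., 1998, Corollary 2.6.7). Let $\Delta,E\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $\Delta=0$ implies $E=0$, then $E\le C\Delta^\alpha$ for some $C,\alpha>0$.

Deducing uniqueness from circuits follows Lovitz & Petrov (2021). Applying Wronskians to vanishing sums is classical; see Brownawell & Masser (1986). Lemma 1 uses zero counting in the style of transcendence theory. Lemma 3 is analogous to small-support results in polynomial identity testing (Forbes, 2015).

### B.2 Proof of Theorem 1

**Lemma 1.** *Let $q,P,Q$ be smooth functions on an open box, of orders at most $d,D,D$ respectively, with $d\ge1$. Suppose $Pe^q=Q$. If $P(x)\ne0$, then at most $(4d-2)D$ of the derivatives $\partial_vq(x)$ are nonzero.*

**Proof.** Let $I$ be the set of those coordinates, $n=|I|$, and $J=2d-1$. Suppose $n>2JD$. Put $\tilde q=q-q(x)$, $\partial_I=\prod_{v\in I}\partial_v$, and

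$$\varphi(t)=\partial_I\big[P^Je^{t\tilde q}\big](x).$$

This is a polynomial in $t$ of degree exactly $n$, with leading coefficient $P(x)^J\prod_{v\in I}\partial_vq(x)$.

For $t\in\{0,1,\dots,J\}$, the hypothesis gives

$$\varphi^{(j)}(t)=e^{-tq(x)}\,\partial_I\big[\tilde q^{\,j}Q^tP^{J-t}\big](x).$$

The function in brackets has order at most $jd+JD$. By (O3), $\varphi^{(j)}(t)=0$ whenever $jd+JD<n$. So each of these $2d$ values of $t$ is a zero of multiplicity at least $(n-JD)/d$. Therefore $n\ge2(n-JD)$, a contradiction. ∎

**Lemma 2.** *Let $f_i=e^{q_i}$, $i\in[r]$, with $q_i$ smooth of order at most $d$. Suppose $\sum_ic_if_i=0$ on an open set $U$, with all $c_i\ne0$. Suppose that on every nonempty open subset of $U$ this is the only linear relation, up to scale. Then $\delta_x(f_i,f_j)\le M_d(r)$ for all $x\in U$ and all $i,j$.*

**Proof.** Write $F=(f_1,\dots,f_r)$ and $M=M_d(r)$. Let $U_0\subseteq U$ be nonempty and open.

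*Step 1: A Wronskian in few coordinates.* Consider sequences of multi-indices $\alpha_1=0,\alpha_2,\dots,\alpha_\rho$ in which each later term is an earlier term plus a unit vector. Choose a longest such sequence for which the vectors $\partial^{\alpha_a}F$ are independent at some point of $U_0$. They stay independent on an open box $B\subseteq U_0$.

Let $A(x)$ be the matrix with these rows. By maximality, every row of $\partial_vA$ lies in the row space of $A$ on $B$. Hence $\partial_vA=\Gamma_vA$ with $\Gamma_v$ smooth. For a constant vector $\lambda$, the function $A\lambda$ therefore solves a homogeneous linear differential equation along each segment in $B$. If it vanishes at one point, it vanishes on $B$. Its first entry is $\lambda\cdot F$, so then $\lambda\in\mathbb Rc$. Since also $Ac=0$, we get $\ker A(x)=\mathbb Rc$ and $\rho=r-1$.

By construction $|\alpha_a|\le a-1$, and all $\alpha_a$ are supported in one set $S$ with $|S|\le r-2$.

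*Step 2: Ratios are quotients of low-order functions.* Take $x\in B$ and freeze its coordinates in $S$. The function $\partial^{\alpha_a}f_i/f_i$ is a sum of products of at most $|\alpha_a|$ factors $\partial^\beta q_i$, with $\beta\ne0$ supported in $S$. Each factor has order at most $d-1$ in the free coordinates. So the signed maximal minors $W_1,\dots,W_r$ of the matrix $(\partial^{\alpha_a}f_i/f_i)_{a,i}$ have order at most

$$D=(d-1)\frac{(r-1)(r-2)}2.$$

This matrix has rank $r-1$. Its kernel is spanned both by $(W_i)_i$ and by $(c_if_i)_i$. Thus no $W_i$ vanishes, and

$$c_iW_j\,e^{q_i-q_j}=c_jW_i.$$

By Lemma 1, at most $|S|+(4d-2)D\le M$ first partial derivatives of $q_i-q_j$ are nonzero at $x$.

*Step 3: Taylor series.* Since $U_0$ was arbitrary, the product of any $M+1$ distinct first partial derivatives of $q_i-q_j$ vanishes on a dense subset of $U$, hence on $U$. Formal power series form an integral domain. So at each $x\in U$, one of these $M+1$ factors has zero Taylor series. ∎

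**Proof of Theorem 1.** Put $M=M_d(k+\hat k)$. The function $\delta_x$ satisfies the triangle inequality and is lower semicontinuous in $x$. In particular, $\mathcal G$ is open.

*Step 1: Local splitting.* Call a nonempty open set $U\subseteq\mathcal G$ *stable* if each subfamily of $f_1,\dots,f_k,g_1,\dots,g_{\hat k}$ has the same rank on all nonempty open subsets of $U$. Every nonempty open subset of $\mathcal G$ contains a stable set: take an open subset that minimizes the sum of these ranks.

On a stable $U$, each circuit satisfies the hypotheses of Lemma 2. Any two members of an equivalence class from B.1 therefore have $\delta_x\le M$ on $U$. By Assumption 1, a class contains at most one $f_z$. Equation (1) holds on each class, and all the functions are positive. So each class contains exactly one $f_z$ and at least one $g_j$. This gives a surjection $h_U$ for which (2) holds on $U$.

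If $\hat k\le k$, then $h_U$ is a bijection and $g_j=f_{h_U(j)}$ on $U$. Set $\mu=0$ in that case, and $\mu=M$ otherwise. In both cases $2\mu\le m$, and $\delta_x(g_j,f_{h_U(j)})\le\mu$ on $U$.

*Step 2: One global labeling.* For each map $h:[\hat k]\to[k]$, let

$$E_h=\{x\in\mathcal G:\ \delta_x(g_j,f_{h(j)})\le\mu\text{ for all }j\}.$$

These finitely many sets are closed in $\mathcal G$. They are disjoint by the triangle inequality, since $2\mu\le m$. Their union contains every stable set, so it is dense and hence equals $\mathcal G$. By connectedness, $\mathcal G=E_h$ for a single $h$.

Thus $h_U=h$ for every stable $U$. Equation (2) holds on a dense subset of $\mathcal X$, and by continuity everywhere. ∎

### B.3 Proof of Proposition 1

Define $A_0(r)=N_0(r)=0$, and for $d\ge1$,

$$\begin{aligned}
A_d(r)&=r\,\big(A_{d-1}(r!)+1\big),\\
R_d(s)&=2s(d-1)\big(d+N_{d-1}(2s^2)\big),\\
N_d(r)&=r\,\big[\,rA_d(r)+rR_d(r!)+N_{d-1}(r)\big].
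\end{aligned}$$

Fix the point $o$ through which a slice is required.

**Lemma 3.** *A nonzero $G\in\mathcal E_d(r)$ is nonzero at some point of weight at most $A_d(r)$.*

**Proof.** Let $o'$ be a point of least weight $n$ with $G(o')\ne0$. Restrict $G$ to the Boolean cube between $o$ and $o'$, taking $o'$ as its origin. The result is a function in $\mathcal E_d(r)$ on $\{0,1\}^n$ that is nonzero exactly at $0$. We show by induction on $d$ that such a function forces $n\le A_d(r)$. This is clear for $d=0$.

Let $d\ge1$ and $L=A_{d-1}(r!)+1$, and suppose $n\ge rL$. Write $G=c\cdot F$ with $F=(f_1,\dots,f_r)$ and $f_i=e^{q_i}$. Choose $r$ disjoint blocks of $L$ coordinates. Let $V_t$ be the span of the vectors $F(y)$ with $y\ne0$ supported in the first $t$ blocks. Then

$$0=V_0\subseteq\dots\subseteq V_r\subseteq c^\perp,$$

so $V_t=V_{t+1}$ for some $t<r$.

Choose a basis $F(a_1),\dots,F(a_\rho)$ of $V_t$ from its defining vectors, and put $a_0=0$. For $y$ supported in block $t+1$, consider the matrix

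$$\big(f_i(a_s+y)/f_i(y)\big)_{0\le s\le\rho,\ i\in[r]}.$$

At $y=0$ it has rank $\rho+1$, because $F(0)\notin c^\perp$. At $y\ne0$ it has rank at most $\rho$, because every $F(a_s+y)$ lies in $V_{t+1}$. So some maximal minor is nonzero exactly at $y=0$. By (O2), this minor belongs to $\mathcal E_{d-1}(r!)$. The induction hypothesis gives $L\le A_{d-1}(r!)$, a contradiction. ∎

**Lemma 4.** *Let $d\ge1$ and assume Proposition 1 for order $d-1$. Let $q$ have order at most $d$. Suppose $Pe^q=Q$ with $P,Q\in\mathcal E_{d-1}(s)$ and $P(o)\ne0$. Then $q$ has order at most $d-1$ on a slice through $o$ of codimension at most $R_d(s)$.*

**Proof.** All slices below contain $o$. Put $L=d+N_{d-1}(2s^2)$. For a slice $C$, let $H(C)$ be the space of functions on $C$ of order at most $d-1$ that vanish at $o$.

Absorb constants so that all exponents in $P$ and $Q$ vanish at $o$. Let $V(C)\subseteq H(C)$ be the span of their restrictions, and let $V_e(C)$ be its subspace of functions of order at most $e$. Note that $V_0(C)=0$.

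*Step 1: Stabilize the orders.* Consider

$$\Phi(C)=\sum_{e=0}^{d-2}\dim\big(V(C)/V_e(C)\big)\le2s(d-1).$$

Restriction to a smaller slice induces a surjection on each quotient. If it lowers the order of some element of $V(C)$, one of these surjections has a nonzero kernel, and $\Phi$ decreases. So after at most $2s(d-1)$ restrictions, each fixing at most $L$ coordinates, we reach a slice $C$ such that

$(\ast)$ fixing at most $L$ further coordinates does not lower the order of any element of $V=V(C)$.

The codimension of $C$ is at most $R_d(s)$.

*Step 2: Choose leading exponents.* Make each $V_e/V_{e-1}$ a totally ordered vector space. Declare $u\in V$ of order $e\ge1$ positive if its class in $V_e/V_{e-1}$ is positive. This totally orders $V$, and adding a function of lower order never changes a sign.

On $C$, collect equal exponents and write

$$P=\sum_u a_ue^u,\qquad Q=\sum_w a'_we^w,$$

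with nonzero coefficients. Both sums are nonempty, since $P(o)$ and $Q(o)$ are nonzero. Let $u_*$ and $w_*$ be their largest exponents.

*Step 3: Compare with a shift.* Let $b\in C$ have weight at most $d$. For $y\in C$ with support disjoint from that of $b$, the relation $Pe^q=Q$ gives

$$e^{q(b+y)-q(y)}P(b+y)\,Q(y)=Q(b+y)\,P(y).$$

Put $u^b(y)=u(b+y)-u(b)$ for $u\in V$, and $\theta(y)=q(b+y)-q(y)-q(b)+q(o)$. Expanding,

$$e^{q(b)-q(o)}\sum_{u,w}a_ua'_w\,e^{u(b)}\,e^{\theta+u^b+w}=\sum_{u,w}a_ua'_w\,e^{w(b)}\,e^{u+w^b}.\tag{3}$$

This identity has at most $2s^2$ terms. The exponents $\theta+u^b+w$ and $u+w^b$ vanish at $o$, and by (O2) they have order at most $d-1$. By hypothesis, (3) is trivial on a slice $C'$ obtained from $C$ by fixing at most $L$ coordinates, including the support of $b$. Proportional exponentials that equal $1$ at $o$ coincide. So each element of $H(C')$ occurs as an exponent with the same total coefficient on both sides.

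By $(\ast)$, each $V_e/V_{e-1}$ embeds in the corresponding quotient of $H(C')$. Extend its ordering to that quotient lexicographically, using an ordered complement. Order $H(C')$ as in Step 2. This extends the ordering of $V$.

For nonzero $u\in V$, (O2) and $(\ast)$ show that $u^b-u$ has lower order than $u$ on $C'$. The linear map $u\mapsto u^b$ is therefore strictly increasing. Hence, on each side of (3), the largest exponent comes only from the pair $(u_*,w_*)$, and its coefficient is nonzero. These two leading terms must agree. Equating their coefficients gives

$$q(b)-q(o)+u_*(b)=w_*(b).$$

The functions $u_*$ and $w_*$ do not depend on $b$. By (O3), $q=q(o)+w_*-u_*$ on $C$, and this has order at most $d-1$. ∎

**Proof of Proposition 1.** We use induction on $d$. For $d=0$ all exponentials are proportional, so let $d\ge1$.

We first show that among at most $r$ linearly dependent functions $f_i=e^{q_i}$, two are proportional on a slice through $o$ of codimension at most $N_d(r)/r$.

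Pass to a circuit $F=(f_1,\dots,f_\rho)$ with relation $c$, so that all $c_i\ne0$. By Lemma 3, a vector orthogonal to $F(a)$ for all $a$ of weight at most $A_d(r)$ is a relation, hence a multiple of $c$. So there are points $a_1,\dots,a_{\rho-1}$ of weight at most $A_d(r)$ whose values $F(a_s)$ form a basis of $c^\perp$. Let $C$ be the slice through $o$ that fixes the union of their supports.

For $y\in C$, the matrix $(f_i(a_s+y)/f_i(y))_{s,i}$ has $(c_if_i(y))_i$ in its kernel. Its signed maximal minors $W_i$ belong to $\mathcal E_{d-1}(r!)$ by (O2). The vector $(W_i(y))_i$ either is zero or spans the kernel. In both cases

$$c_iW_1\,e^{q_i-q_1}=c_1W_i\quad\text{on }C.$$

The matrix has full row rank at $o$, so $W_1(o)\ne0$. Apply Lemma 4 for each $i$ and intersect the resulting slices. On the intersection, every $q_i-q_1$ has order at most $d-1$.

By induction, $\sum_ic_ie^{q_i-q_1}=0$ becomes trivial after fixing at most $N_{d-1}(r)$ further coordinates. Since all $c_i\ne0$, two of the $f_i$ are then proportional. The total codimension is at most $rA_d(r)+rR_d(r!)+N_{d-1}(r)$, as claimed.

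Now merge these two terms in the original identity, and repeat on the new slice while any coefficient remains nonzero. Each round removes a term. After fewer than $r$ rounds the identity is trivial. ∎

**Remark.** Real exponents are essential. If $a$ and $b$ are the sums of two disjoint halves of a Boolean vector, then

$$2(-1)^{ab}=1+(-1)^a+(-1)^b-(-1)^{a+b}.$$

This order-two identity with imaginary exponents is nontrivial on every slice that leaves a free coordinate in each half. In contrast, the order-one theorem of Lovitz & Petrov (2021) holds over every field.

### B.4 Proof of Theorem 2

*Part 1.* By Proposition 1, each $x$ lies in a slice $C_x$, fixing a set $S_x$ of at most $N$ coordinates, on which (1) is trivial. By Assumption 2, each proportionality class contains at most one $f_z$. By positivity, it contains exactly one $f_z$ and at least one $g_j$. Define $h_x(j)$ by $g_j\propto f_{h_x(j)}$ on $C_x$. Then $h_x$ is onto and (2) holds on $C_x$.

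*Part 2.* Write $q_z=\log f_z$. Under (b), changing one coordinate moves $q_z-q_{z'}$ by at most $2\Lambda$. On any slice of codimension at most $2N+1$, its oscillation therefore exceeds

$$8(N+1)\Lambda-4(2N+1)\Lambda=4\Lambda.$$

So each of (a) and (b) implies Assumption 2. It suffices to show that $h_x=h_{x'}$ when $x$ and $x'$ differ in a single coordinate $v$.

Suppose $h_x(j)=z\ne z'=h_{x'}(j)$. Put $S=S_x\cup S_{x'}\cup\{v\}$, and let $y$ range over the remaining coordinates. Then $(x_S,y)\in C_x$ and $(x'_S,y)\in C_{x'}$. Hence, up to an additive constant,

$$(q_z-q_{z'})(x_S,y)=\big[\log g_j(x_S,y)-\log g_j(x'_S,y)\big]-\big[q_{z'}(x_S,y)-q_{z'}(x'_S,y)\big].$$

By (O2), the right side has order at most $d-1$, which contradicts (a). Under (b), each bracket lies in $[-\Lambda,\Lambda]$. The oscillation is then at most $4\Lambda$, again a contradiction. ∎

### B.5 Proof of Theorem 3

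We may assume $\varepsilon\le1$. For each pair $z\ne z'$, choose $N+1$ single-coordinate changes of $x$, in distinct coordinates, that witness Assumption 3. Let $Y$ be the smallest product set containing $x$ and all these points. At most $n$ coordinates vary on $Y$, and each takes at most $1+\binom k2$ values. Up to relabeling there are boundedly many such configurations, so we may fix one.

Consider all tuples $(w,\hat w,\phi,\psi)$ such that:

- $w\in\mathbb R^k$ and $\hat w\in\mathbb R^{\hat k}$ are probability vectors, with zero entries allowed;
- $\phi_z,\psi_j:Y\to[e^{-n\Lambda},e^{n\Lambda}]$ equal $1$ at $x$ and have logarithms of order at most $d$;
- $|\log(\phi_z/\phi_{z'})|\ge\gamma$ at the witnesses for the pair $z,z'$.

The order condition says that the inclusion–exclusion terms in (O3) with $|T|>d$ vanish. These are binomial equations in the values of $\phi_z$ and $\psi_j$. The tuples therefore form a compact semialgebraic set. On it define

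$$\Delta=\max_{y\in Y}\Big|\sum_zw_z\phi_z(y)-\sum_j\hat w_j\psi_j(y)\Big|,\qquad E=\min_{h:[\hat k]\to[k]}\max_z\Big|w_z-\sum_{h(j)=z}\hat w_j\Big|.$$

Suppose $\Delta=0$. By Proposition 1, the resulting identity is trivial on a slice of $Y$ through $x$ of codimension at most $N$. This slice contains a witness for every pair, so each proportionality class contains at most one $\phi_z$. Evaluating at $x$, the estimated weights in the class of $\phi_z$ sum to $w_z$. In a class with no $\phi_z$, all weights are zero. Hence $E=0$. The Łojasiewicz inequality now gives $E\le C'\Delta^\alpha$.

Apply this with $w_z=p(z\mid x)$, $\phi_z=f_z/f_z(x)$, $\hat w_j=\hat p(j\mid x)$ and $\psi_j=g_j/g_j(x)$. Then

$$\Delta=\max_{y\in Y}\Big|\frac{p(y)}{p(x)}-\frac{\hat p(y)}{\hat p(x)}\Big|\le e^{n\Lambda}(e^{2\varepsilon}-1)\le 7e^{n\Lambda}\varepsilon,$$

which proves the theorem. ∎

## C Conclusion & Limitations

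Conditional independence is the order-one case of a general identifiability principle. At every interaction order, finitely many latent states that differ through enough coordinates are determined by the observable law, whatever the strength or graph of the dependence. Without smoothness, the labels may be determined only locally, unless a further condition such as those in Theorem 2 holds.

The smooth threshold is quadratic in $dk$, while our lower bound is linear. Without smoothness our bound is much larger, growing as a tower whose height increases with $d$. We do not know whether a polynomial bound holds there. Theorem 3 is pointwise and its exponent is not explicit, and we give no efficient estimator. Finally, Section 4 shows that an extension to continuous latent variables needs further assumptions.
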